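# Store, Transmit, or Recompute: Lower Bounds for Hybrid-Order Federated Learning with Visible Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid-order federated learning (HO-FL) backpropagates through the top segment of a model and probes the $d$ bottom parameters with forward passes. Each probe produces a whole boundary activation, of which HO-FL keeps one scalar. This looks wasteful, since $d$ activations determine a linear bottom segment completely. We show that the client's resources force the waste.

Let $S=L\Delta/\epsilon^2$, for smoothness $L$, initial gap $\Delta$ and target gradient norm $\epsilon$. We construct nonconvex losses with a linear bottom segment of width $\Theta(m)$ on which a client with $km$ bits of memory needs $\widetilde\Omega(S\min\{d,m/k\})$ passes, unless it uploads $\Omega(Sm)$ bits or downloads $\Omega(Skm)$ bits. This holds even if the server knows the bottom segment. The bound covers randomized protocols that evaluate $B$-bit parameters and perform polynomially many operations. It requires $m\ge11d$, $1\lesssim S\lesssim m$, $\log m\lesssim k\lesssim d$, and $\widetilde\Omega(S)$ top parameters. For $m\gtrsim Bd^2$ it becomes $\Omega(Sd)$, and with at most $m$ top parameters all four resource thresholds are tight up to logarithms. Under the same budgets, a stochastic extension matches the $(d/q)\epsilon^{-4}$ step complexity of HO-FL with $q\le d$ probes per step, up to logarithms, when $k\lesssim m/d$.

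## 1 Introduction

Fine-tuning on an edge device is limited by the memory that backpropagation needs. HO-FL (Chen et al., 2026a) avoids part of this cost by splitting the model at an order boundary. The top segment is trained with first-order (FO) gradients, and the bottom segment with zeroth-order (ZO) estimates built from $q$ perturbed forward passes. For one client with $d$ bottom parameters, its analysis gives an $\epsilon$-stationary point in $O((1+d/q)\epsilon^{-4})$ steps.

Lower bounds for function-value oracles suggest that the factor $d$ is unavoidable (Xia & Yuan, 2026). However, a hybrid-order client has much more than function values. Every perturbed pass returns the full boundary activation, and the client itself reduces it to an inner product with the boundary gradient. The discarded vector is large. In the Qwen2.5-1.5B memory profile of Chen et al. (2026a), it has $16\cdot1024\cdot1536\approx2.5\times10^7$ entries, while a 24-layer bottom segment has at most $1.2\times10^6$ trainable parameters.

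This information can remove the product of dimension and iteration count. If the bottom segment is linear in its parameters, $d$ passes reveal its Jacobian, and every later gradient is exact. A lower bound that only counts queries therefore cannot exceed $d$ passes on such models. Storing the Jacobian takes $d$ activations' worth of memory, but one might hope that a small sketch of it, or modest help from the server, would give much of the benefit.

We therefore ask: *Can a memory-limited client use the activations it already computes to need substantially fewer than $d$ forward passes per descent step?*

We show that in the worst case it cannot, and we quantify what must be spent instead. Our contributions are as follows.

- **A memory–communication–pass trade-off.** In the regime of Theorem 4.1, a client that can hold $k$ bits per boundary coordinate needs $\widetilde\Omega(\min\{d,m/k\})$ passes per unit of $S$, unless it transmits activation-sized messages. The hard bottom segment is linear and is known to the server.
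- **A lower bound for approximate adjoints.** The main tool concerns a tall Gaussian matrix $A$ and a fresh vector $b$. It shows that $A^\top b$ cannot be approximated to a small constant relative error from few adaptive finite-precision products $Av$, even with bounded advice and interaction (Proposition A.3).
- **Matching protocols.** For boundaries of width $m\gtrsim Bd^2$ and at most $m$ top parameters, four simple protocols attain the four thresholds up to logarithms (Section 5).

## 2 Related Work

**Hybrid-order optimization.** HOSL (Lnu et al., 2026) evaluates bottom perturbations end to end. HO-SFL (Chen et al., 2026b) replaces these evaluations by a surrogate built from the boundary gradient. HO-FL moves both segments onto the device and uploads no activations. These works prove upper bounds for estimators that keep one scalar per probe.

**Lower bounds for stationarity.** Carmon et al. (2020) and Arjevani et al. (2023) established the $\epsilon^{-2}$ and $\epsilon^{-4}$ first-order bounds. For scalar function values, Zhang et al. (2026) prove joint bounds in dimension and accuracy on balls. Xia & Yuan (2026) prove global $\Omega(d\epsilon^{-4})$ and noiseless $\Omega(d\epsilon^{-2})$ bounds in sufficiently high dimension. Their hardness comes from a nonlinear black box and allows unlimited memory, whereas our black box is linear and returns vectors. Like Xia and Yuan, we separate chain variables from a workspace with one hidden center per stage. Stagewise blocks and the charging argument also appear in Peng et al. (2026). Our stochastic extension uses the Bernoulli masking of Arjevani et al.

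**Memory and adjoints.** Woodworth & Srebro (2019) proposed the bounded-memory oracle model. Trade-offs are known for nonsmooth convex optimization and feasibility problems (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026; Yu & Blanchard, 2026). Boullé et al. (2024) and Halikias et al. (2026) study what forward products alone reveal about a matrix, without limiting memory.

The closest precedent for Proposition A.3 is the bound of Chakraborty et al. (2018) for discrete matrix–vector products from entry probes and advice. Our probes are arbitrary integer combinations of columns, their answers are exact real vectors, and the output need only be approximate. The proof adapts cell sampling (Panigrahy et al., 2010) and the richness method (Miltersen et al., 1998), using the pigeonhole idea behind Siegel's lemma. We know of no earlier bound above $d$ passes for a linear bottom segment with visible activations.

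## 3 Hybrid-Order Protocols with Bounded Resources

**Problem formulation.** We consider one client and a server. Write $w=(v,x)$, with bottom parameters $v\in\mathbb R^d$ and top parameters $x\in\mathbb R^{d^{\rm FO}}$. The objective is
$$f(v,x)=h(f_{\rm ZO}(v),x).$$
The bottom segment $f_{\rm ZO}$ has output width $m+d$. The function $h$ combines the top segment, the labels and the loss. The boundary gradient $\delta(w)$ is the gradient of $h$ in its first argument at $(f_{\rm ZO}(v),x)$. The goal is a point with $\|\nabla f\|\le\epsilon$.

**Client operations.** The client performs at most $Q$ operations, each of one of three kinds.

1. A *pass* at $(v,x)$ returns $f_{\rm ZO}(v)$, together with the value and gradient of $h$ at $(f_{\rm ZO}(v),x)$.
2. A *top call* returns the value and gradient of $h$ at any point, whether or not it is a true activation.
3. An *exchange* sends a message to the server and receives a reply. Messages use a fixed prefix-free code.

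Passes and top calls return exact real numbers. Both contain one *top query*.

**Memory and the server.** Between operations the client retains $km$ bits. Its next operation, next state and final output are arbitrary measurable functions of its state, the latest answer where applicable, the operation count and a shared random tape. The server has unlimited memory and knows $f_{\rm ZO}$. It learns about $h$ only through the client's messages.

**Precision.** In every pass, $v$ is a *$B$-bit vector*: a real multiple of an integer vector with entries in $[-2^B,2^B]$. Any fixed floating-point format has this property for a constant $B$. We write $\lambda=\log(2^{B+2}d)$, with natural logarithms.

## 4 Complexity Analysis

### 4.1 Theoretical Assumptions

We use the regularity conditions of Chen et al. (2026a).

**Assumption 1 (Objective).** The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

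**Assumption 2 (Surrogate).** For every $w$, the surrogate $v'\mapsto\langle\delta(w),f_{\rm ZO}(v')\rangle$ is $L_s$-smooth.

All our hard instances have a linear bottom segment, so $L_s=0$. As in the source, smoothness is imposed on $f$ and on the surrogate, and not separately on $h$.

### 4.2 Non-Convex Lower Bound

**Theorem 4.1 (Informal).** *Let $S=L\Delta/\epsilon^2$. Suppose that $m\ge11d$, $1\lesssim S\lesssim\min\{m,Q\}$, $d^{\rm FO}\gtrsim S\log Q$, $\log Q\le k\lesssim d$, and $\min\{d,m/k\}\gtrsim\lambda$. Consider a protocol with $km$ bits of client memory that finds an $\epsilon$-stationary point with probability $2/3$ on all instances with $L_s=0$. In the worst case it uses*
$$\underbrace{\Omega\!\left(\frac{S\min\{d,m/k\}}{\lambda}\right)}_{\text{forward passes}}\quad\text{or}\quad\underbrace{\Omega(Sm)}_{\text{uplink bits}}\quad\text{or}\quad\underbrace{\Omega(Skm)}_{\text{downlink bits}}.$$
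*If also $m\gtrsim Bd^2$, the first term improves to $\Omega(Sd)$.*

Theorem C.1 is the formal statement, with explicit conditions.

**Consequences for HO-FL.** Take $d^{\rm FO}\le m$, $Q=\mathrm{poly}(m)$, $B,k=\Theta(\log m)$ and $d\gtrsim\log^2m$. The client can then hold a constant number of activations, as in HO-FL. With communication below the stated thresholds, it needs $\Omega(Sd/\log^2m)$ passes for every admissible width. Keeping one scalar per probe already achieves $O(Sd)$.

The same instances give a stochastic bound under the same memory and communication budgets. If $\sigma\gtrsim\epsilon$ and each step makes at most $q+1$ passes on a fresh sample of gradient variance $\sigma^2$, then Corollary C.2 requires
$$\Omega\!\left(\frac{\min\{d,m/k\}}{(q+1)\lambda}\cdot\frac{L\Delta\sigma^2}{\epsilon^4}\right)$$
steps. For $q\le d$ and $k\lesssim m/d$, this matches the dependence on $d/q$ and $\epsilon$ in the HO-FL guarantee, up to the factor $\lambda$.

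**Proof idea.** The top segment reveals boundary gradients $b_0,b_1,\dots$ one at a time. To obtain $b_{j+1}$, the client must approximate $A^\top b_j$, where $A$ is the bottom Jacobian.

Its probes depend on $b_j$, so they cannot be fixed in advance. However, integer probes have many short integer null vectors. Consequently one fixed $d\times r$ matrix $W$ is orthogonal to all the probes, with the conversation unchanged, for a set of $b_j$ of Gaussian measure at least $e^{-m/24}$. Such a set still contains $m/4$ well-separated vectors. Correct answers on them determine $\Omega(rm)$ bits about $AW$. No probe has seen $AW$, so these bits must come from memory or from the downlink.

## 5 Protocols That Attain the Thresholds

**Proposition 5.1.** *Under Assumptions 1–2 and $S\ge1$, the following protocols find an $\epsilon$-stationary point. Entries are $O(\cdot)$ bounds, with memory and traffic counted in numbers and $d\le m$. The last two rows assume a linear bottom segment.*

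| Protocol | Client memory | Uplink | Downlink | Passes |
|---|---|---|---|---|
| (a) Scalar probes | $m+d^{\rm FO}$ | 0 | 0 | $dS$ |
| (b) Stored Jacobian | $md+d^{\rm FO}$ | 0 | 0 | $S+d(1+L_s\Delta/\epsilon^2)$ |
| (c) Uploaded $\delta$ | $m+d^{\rm FO}$ | $mS$ | $dS$ | $S$ |
| (d) Streamed Jacobian | $m+d^{\rm FO}$ | $dS$ | $mdS$ | $S$ |

*On the instances of Theorem C.1, both $B$ and the number of bits per number can be $O(\log(md^{\rm FO}))$.*

Protocol (b) reuses derivatives in the manner of lazy Newton methods (Doikov et al., 2023). Once the Jacobian fits in memory, the dimension multiplies the surrogate smoothness $L_s$ instead of $L$.

**Tightness.** In the regime of Theorem 4.1, let $m\gtrsim Bd^2$, $d^{\rm FO}\le m$, $B=\Theta(\log m)$, $k=\Theta(d)$ and $d\gtrsim\log m$, with $S$ above a large constant. The thresholds are then $md$ bits of memory, $mS$ uplink bits, $mdS$ downlink bits and $dS$ passes. On the hard instances, each row of the table stays below three of them and exceeds the fourth by at most a factor $O(\log m)$.

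**What remains open.** When $m/d\ll k\ll d$, our lower bound is $\widetilde\Omega(Sm/k)$ and our upper bound is $O(Sd)$. We do not close this gap. The proof also uses finite precision and does not cover passes at arbitrary real parameters.

## 6 Conclusion

Visible activations can remove the product of dimension and iteration count from hybrid-order training. In the regimes above, they do so only if the client stores many of them or exchanges messages of comparable size. Otherwise one scalar per probe is optimal in the worst case, up to logarithms, even for a linear bottom segment. Closing the intermediate memory range and treating structured Jacobians are natural next steps.

## Appendix A: The Cost of One Adjoint Product

### A.1 Assumptions

**Assumption A.1 (Parameter Regime).** The positive integers $d,m,k,B,Q$ satisfy
$$Q\ge160,\qquad \log Q\le k\le d/2000,\qquad m\ge11d.$$
The integers $r,t$ are chosen in one of two ways:

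- *General case:* $r=60k$ and $t=\left\lfloor\lambda^{-1}\min\{d/32,\ m/(6000k)\}\right\rfloor\ge1$.
- *Wide case:* $m\ge20(B+2)d^2$ and $r=t=\lfloor d/2\rfloor$.

In both cases $r\ge60k$ and $d\ge10^4$. Throughout, $a=1/200$, and $P_E$ denotes orthogonal projection onto a subspace $E$ or onto the column space of a matrix $E$.

We use one small-ball estimate repeatedly. If $Z\in\mathbb R^N$ is Gaussian with covariance $\Sigma$, then for every $y$,
$$\Pr(\|Z-y\|^2\le\rho N)\le(e\rho)^{N/2}(\det\Sigma)^{-1/2}.\tag{1}$$
Indeed, the density is at most $(2\pi)^{-N/2}(\det\Sigma)^{-1/2}$, and the ball has volume at most $(2\pi e\rho)^{N/2}$.

### A.2 Frames That the Probes Miss

Let $\mathcal V$ be the set of $d\times t$ integer matrices with entries in $[-2^B,2^B]$.

**Lemma A.2 (Unseen Frames).** *Under Assumption A.1, there are a set $\mathcal W$ of at most $e^{rm/10}$ matrices in $\mathbb R^{d\times r}$, a probability measure $\mu$ on $\mathcal W$, and sub-probability measures $(\mu_V)_{V\in\mathcal V}$ on $\mathcal W$ such that:*

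1. *if $\mu_V(W)>0$, then $W^\top V=0$ and $\det(W^\top W)\ge(d/2)^r$;*
2. *$\mu_V$ has total mass at least $3/4$;*
3. *$\sum_W\mu_V(W)\|W^\top y\|^2\le3r\|y\|^2$ for every $y\in\mathbb R^d$;*
4. *$\mu_V\le e^{m/50}\mu$.*

*Proof. Wide case.* For each $V$, choose $r$ orthonormal vectors orthogonal to its columns. Multiply them by $\sqrt d$ to form $W_V$, and let $\mu_V$ be the point mass at $W_V$. Let $\mu$ be uniform on $\mathcal W=\{W_V\}$. Then $|\mathcal W|\le2^{(B+2)dt}\le e^{m/50}$. All four properties follow, using $d\le3r$ for the third.

*General case.* Let $\mathcal W=\{0,\pm2\}^{d\times r}$, so that $|\mathcal W|=3^{dr}\le e^{rm/10}$. Let $\mu$ be the law of the difference of two independent uniform sign matrices.

The map $w'\mapsto V^\top w'$ partitions $\{\pm1\}^d$ into at most $J=e^{t\lambda}$ fibers. Independently for $i=1,\dots,r$, draw $w_i'$ uniformly, draw $w_i''$ uniformly from the fiber of $w_i'$, and put $w_i=w_i'-w_i''$. The matrix $W$ with columns $w_i$ satisfies $W^\top V=0$. Given the fiber, $w_i'$ and $w_i''$ are independent and identically distributed. Hence
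$$\mathbb E\langle y,w_i\rangle^2=2\,\mathbb E\operatorname{Var}(\langle y,w_i'\rangle\mid\text{fiber})\le2\|y\|^2.\tag{2}$$

Call a fiber *large* if it has at least $2^d/(8rJ)$ elements. A given $w_i'$ lies in a smaller fiber with probability at most $1/(8r)$. On large fibers, the law of $(w_i',w_i'')$ is at most $8rJ$ times the uniform law on pairs.

Next we bound the determinant. For a subspace $E$ of dimension at most $r$, a uniform sign vector $w'$, and a standard Gaussian $g$,
$$\mathbb E e^{\|P_Ew'\|^2/4}=\mathbb E e^{\langle P_Eg,w'\rangle/\sqrt2}\le\mathbb E e^{\|P_Eg\|^2/4}\le2^{r/2}.$$
Thus $\operatorname{dist}(w',E)^2<d/2$ has probability at most $2^{r/2}e^{-d/8}$. Apply this under the uniform law on pairs, with $E=\operatorname{span}(w_1,\dots,w_{i-1},w_i'')$. Changing measure, the probability that some $i$ has a large fiber and
$$\operatorname{dist}\big(w_i,\operatorname{span}(w_1,\dots,w_{i-1})\big)^2<d/2$$
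is at most $8r^2J2^{r/2}e^{-d/8}$. This is below $1/8$, since $r\le d/32$, $\log J\le d/32$ and $d\ge10^4$.

Let $\mu_V$ be the law of $W$ restricted to the event that all fibers are large and all these squared distances are at least $d/2$. Its mass is at least $3/4$. Gram–Schmidt gives the determinant bound, and (2) gives property 3. Finally,
$$\mu_V\le(8rJ)^r\mu\le e^{2rt\lambda}\mu\le e^{m/50}\mu.\qquad\square$$

### A.3 The Adjoint Game

Let $A\in\mathbb R^{m\times d}$ have independent $N(0,1/m)$ entries, and let $b\sim N(0,I_m)$ be independent of $A$. Put
$$\theta(b)=A^\top b/\sqrt d.$$
Fix a subspace $H\subset\mathbb R^m$ of dimension at most $m/4$. Two deterministic players with unlimited memory cooperate as follows.

- The server holds $A$. The client holds $b$ and $P_HA$.
- The server first sends advice of a fixed length. The players then exchange prefix-free messages.
- The client sends at most $U=m/100$ bits. The server sends at most $3km$ bits, including the advice. The server may cut its last reply short, in which case the client stops.
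- At any time the client may privately obtain $Av$ for a $B$-bit vector $v$ of its choice, at most $t$ times in total.

The client outputs a list of at most $Q$ vectors. The players *win* if one of them is within distance $a$ of $\theta(b)$.

**Proposition A.3 (Approximate Adjoint Lower Bound).** *Under Assumption A.1, the players win with probability at most $1/10$.*

*Proof.* Let $\gamma$ be the law of $b$, and let $s=\lfloor m/4\rfloor$. The transcript $\Pi$ consists of the two bit strings sent. It takes at most $2^{U+3km+2}$ values overall. For fixed $A$ it takes at most $2^{U+1}$ values, because the replies are determined by the client's messages.

For fixed $A$, write $\Pi_b$ for the transcript on input $b$. Write $V_b\in\mathcal V$ for integer representatives of the probes, chosen by a fixed rule and padded with zeros. We use two definitions:

- The pair $(b,W)$ is a *hit* if the list contains some $\hat\theta$ with $\|W^\top(\hat\theta-\theta(b))\|^2\le12a^2r$.
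- A sequence $b^1,\dots,b^s$ is *separated* if each $b^i$ has squared distance at least $m/8$ from $H+\operatorname{span}(b^1,\dots,b^{i-1})$.

Call $A$ *favorable* if the players win on a set of $\gamma$-measure at least $1/20$. It suffices to show that $A$ is favorable with probability at most $1/20$.

**Step 1: one frame and one transcript serve many inputs.** Fix a favorable $A$, and give $(b,W)$ the measure $\gamma(db)\mu_{V_b}(W)$. For a winning $b$, properties 2–3 and Markov's inequality show that hits have $\mu_{V_b}$-mass at least $3/4-1/4$. The total mass of hits is therefore at least $1/40$.

Define
$$p(W,\Pi)=\int\mu_{V_b}(W)\,\mathbf 1\{\Pi_b=\Pi\}\,\gamma(db).$$
Pairs with $p(W,\Pi)<\mu(W)2^{-U-1}/80$ have total mass at most $1/80$. So some other pair $(W,\Pi)$, of positive mass, has conditional hit probability at least $1/80$. Let $\nu$ be the conditional law of $b$ given this pair. By property 4,
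$$\frac{d\nu}{d\gamma}\le160\cdot2^Ue^{m/50}\le e^{m/24}.$$

For any subspace $E$ of dimension at most $m/2$, inequality (1) with $\rho=1/4$ gives
$$\gamma\{\operatorname{dist}(b,E)^2<m/8\}\le e^{-m/12}.$$
The $\nu$-measure of this set is thus at most $e^{-m/24}\le1/160$. Drawing sequentially from $\nu$, we obtain
$$\nu^{\otimes s}\{\text{the sequence is separated and consists of hits}\}\ge160^{-s}.\tag{3}$$

**Step 2: the measure and the lists can be computed without $AW$.** Fix a transcript $\Pi$ and any $W\in\mathcal W$ with $\det(W^\top W)\ge(d/2)^r$. Let
$$\mathcal G=(P_HA,\ A(I-P_W)).$$
Simulate the client on input $b$, reading replies from $\Pi$ and answering each probe $v$ with $A(I-P_W)v$. If it sends exactly the client messages of $\Pi$, set $\omega(b)=\mu_V(W)$, where $V$ represents its probes. Otherwise set $\omega(b)=0$. The weight $\omega$ and the simulated lists depend on $A$ only through $\mathcal G$.

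Suppose that $\Pi$ occurs for $A$ on some input. Then
$$\omega(b)=\mu_{V_b}(W)\,\mathbf 1\{\Pi_b=\Pi\}\quad\text{for all }b,$$
and the true and simulated lists agree wherever this is positive. To see this, suppose either side is positive. All probes in the corresponding run are orthogonal to $W$, so $Av=A(I-P_W)v$ for each of them. The replies depend only on $A$ and the preceding messages. The two runs therefore coincide by induction.

Let $Z_{W,\Pi}(A)$ be the left side of (3), computed with $\nu\propto\omega\gamma$ and the simulated lists. Set it to zero if $\int\omega\,d\gamma=0$. Step 1 shows that every favorable $A$ has $Z_{W,\Pi}(A)\ge160^{-s}$ for some such pair.

**Step 3: this is unlikely for every fixed pair.** Condition on $\mathcal G$, which fixes $\nu$ and the lists. Fix a separated sequence, and let $\tilde b^i$ be the component of $b^i$ orthogonal to $H+\operatorname{span}(b^1,\dots,b^{i-1})$. The vectors $W^\top A^\top\tilde b^i$ are independent of each other and of $\mathcal G$. Given $\mathcal G$ and the earlier ones, $W^\top\theta(b^i)$ is therefore Gaussian with covariance
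$$\Sigma_i=\frac{\|\tilde b^i\|^2}{md}W^\top W,\qquad\det\Sigma_i\ge16^{-r}.$$
By (1) and a union bound over the list, $(b^i,W)$ is a hit with conditional probability at most
$$Q(192ea^2)^{r/2}\le Qe^{-2r}.$$

Fubini's theorem gives $\mathbb EZ_{W,\Pi}\le(Qe^{-2r})^s$. Since $160Q\le e^r$, Markov's inequality yields
$$\Pr(Z_{W,\Pi}\ge160^{-s})\le e^{-rs}\le e^{-rm/5}.$$
Using $3km\le rm/20$, the number of pairs is at most
$$e^{rm/10}\,2^{U+3km+2}\le e^{0.15\,rm}.$$
Hence $A$ is favorable with probability at most $e^{-rm/20}\le1/20$. $\square$

## Appendix B: The Hard Instance

### B.1 Construction

Fix $1\le n\le\min\{m/4,Q\}$ and $D=\lceil24\log Q\rceil$. Write $x=(x_1,\dots,x_n)\in(\mathbb R^D)^n$. Any further top parameters are unused. Draw independently:

- the matrix $A$ of Section A.3;
- vectors $b_0,\dots,b_{n-1}\sim N(0,I_m)$;
- vectors $u_1,\dots,u_n\sim N(0,I_D/D)$.

Put $\theta_j=A^\top b_j/\sqrt d$. Call the instance *regular* if $\|A\|\le3$, all $\|b_j\|^2\le2m$, and all $\|\theta_j\|,\|u_l\|\le2$.

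We have $\Pr(\chi^2_N>2N)\le e^{-N/7}$, and $\Pr(\|A\|>3)\le e^{-m/2}$ (Davidson & Szarek, 2001). Given $b_j$, the variable $md\|\theta_j\|^2/\|b_j\|^2$ is $\chi^2_d$. A union bound shows that the instance is regular with probability at least $9/10$.

Fix three profiles:

- a smooth nonincreasing $\phi$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$;
- a smooth $\psi$ with $\psi(y)=y$ on $[-6,6]$, $|\psi|\le7$, $0\le\psi'\le1$ and bounded $\psi''$;
- the well $g(y)=(1-4\|y\|^2)_+^3$.

Set $\chi_0=1$, and define
$$\chi_l=\phi(4\|x_l-u_l\|),\qquad\pi_j=\chi_j\prod_{l>j}(1-\chi_l),\qquad\kappa_j(y)=\phi(\|y-\theta_j\|/a).$$
The weight $\pi_j$ smoothly selects the last stage reached. We call $\kappa_j$ the *lock* of stage $j$.

The bottom segment is $f_{\rm ZO}(v)=(v,Av)$. On a boundary input $(y,z)\in\mathbb R^d\times\mathbb R^m$, the top is $h=h_0+h_1$, where
$$
\begin{aligned}
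h_0&=\tfrac12\|y\|^2+\sum_{l=1}^n\Big(\tfrac12\|x_l\|^2-\Lambda g(x_l-u_l)\Big)-\sum_{j=0}^{n-1}\pi_j\,\kappa_j(y)\big(7+\psi(\langle u_{j+1},x_{j+1}\rangle)\big),\\
h_1&=-\sum_{j=0}^{n-1}\pi_j\,\psi\big(\langle b_j,z\rangle/\sqrt d\big).
\end{aligned}
$$
The absolute constant $\Lambda$ is fixed below. Let $F=F_0+F_1$ be the corresponding compositions with $f_{\rm ZO}$. Note that $\langle b_j,Av\rangle/\sqrt d=\langle\theta_j,v\rangle$.

### B.2 Smoothness and Stationary Points

**Lemma B.1 (Stage Weights).** *Along every unit direction $\dot x$, the derivatives of the weights satisfy $\sum_j(|\dot\pi_j|+|\ddot\pi_j|)\le C$, for an absolute constant $C$.*

*Proof.* Each $\chi_l$ is nonnegative and has a Hessian bounded by an absolute constant. Hence $|\dot\chi_l|\le C\sqrt{\chi_l}\|\dot x_l\|$ and $|\ddot\chi_l|\le C\|\dot x_l\|^2$.

Consider independent trials with success probabilities $\chi_0,\dots,\chi_n$. Then $\pi_j$ is the probability that the last success is $j$. For constants $|c_j|\le1$, the function $\Psi=\sum_jc_j\pi_j$ is multilinear in the $\chi_l$. Trial $l$ affects the last success only if all later trials fail. Therefore, for $l<l'$,
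$$|\partial_l\Psi|\le2P_l,\qquad|\partial_l\partial_{l'}\Psi|\le2P_{ll'},$$
where $P_l=\prod_{i>l}(1-\chi_i)$ and $P_{ll'}=\prod_{i>l,\,i\ne l'}(1-\chi_i)$.

We have $\sum_l\chi_lP_l\le1$. We also have $\sum_{l<l'}\chi_l\chi_{l'}P_{ll'}\le1$, since each term is the probability that $l,l'$ are the last two successes. Cauchy–Schwarz now gives
$$|\dot\Psi|\le C\sum_lP_l\sqrt{\chi_l}\,\|\dot x_l\|\le C,$$
$$|\ddot\Psi|\le C\sum_l\|\dot x_l\|^2+C\sum_{l<l'}P_{ll'}\sqrt{\chi_l\chi_{l'}}\,\|\dot x_l\|\|\dot x_{l'}\|\le2C.$$
Choosing the $c_j$ to be the signs of $\dot\pi_j$, and then of $\ddot\pi_j$, proves the claim. $\square$

**Lemma B.2 (Geometry).** *There are absolute constants $\Lambda,C_F$ such that every regular instance satisfies:*

1. *$F$ is $C_F$-smooth, $F(0)-\inf F\le C_Fn$, and $\|\nabla F_1\|\le C_F$;*
2. *$\|\nabla F(v,x)\|\ge a/2$ whenever $\|x_n-u_n\|\ge1/2$.*

*Proof.* Write
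$$F=\tfrac12\|v\|^2+\sum_l\Big(\tfrac12\|x_l\|^2-\Lambda g(x_l-u_l)\Big)-\Phi,\qquad\Phi=\sum_{j<n}\pi_jR_j,$$
where
$$R_j=\psi(\langle\theta_j,v\rangle)+\kappa_j(v)\big(7+\psi(\langle u_{j+1},x_{j+1}\rangle)\big).$$
Each $R_j$ has value, gradient and Hessian bounded by absolute constants. By Lemma B.1 and the product rule, the same holds for $\Phi$ and $F_1$, with a constant $C_\Phi$ that does not depend on $\Lambda$. Set $\Lambda=C_\Phi+4$. The remaining terms of $F$ are block separable and $0\le g\le1$, which proves part 1.

For part 2, first suppose that $\|x_l-u_l\|\in[1/8,1/4]$ for some $l$. There $\|\nabla g\|\ge1$ and $\|x_l\|\le9/4$. Hence $\|\nabla_{x_l}F\|\ge\Lambda-9/4-C_\Phi>1$.

Otherwise every $\chi_l$ is locally constant and equals $0$ or $1$. Let $j$ be the last index with $\chi_j=1$. Then $j<n$, $\|x_{j+1}-u_{j+1}\|>1/4$, and locally $\Phi=R_j$.

We use the following observation. If $\|u\|\le2$ and $\alpha\ge0$, with $\alpha=0$ when $\|y-u\|\ge1$, then
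$$\big\|y-\psi'(\langle u,y\rangle)u+\alpha(y-u)\big\|\ge\min\{1,\|y-u\|\}.\tag{4}$$
For $\|y\|\le3$ the vector equals $(1+\alpha)(y-u)$. For $\|y\|>3$ we have $\alpha=0$, and its norm exceeds $3-2$.

The gradient $\nabla_vF$ has the form in (4) with $(y,u)=(v,\theta_j)$, because $\phi'\le0$ and $7+\psi\ge0$. So either $\|\nabla_vF\|\ge a/2$, or $\|v-\theta_j\|<a/2$ and $\kappa_j(v)=1$. In the second case $\nabla_{x_{j+1}}F$ has the form in (4) with $(y,u)=(x_{j+1},u_{j+1})$, and its norm exceeds $1/4$. $\square$

### B.3 Truncated Instances

A top query $(y,z,x)$ *touches* stage $l\ge1$ if $\|x_l-u_l\|<1/2$. Every query touches stage $0$. A query *opens lock $j$* if it touches $j$ and $\|y-\theta_j\|<a$.

For $0\le j<n$, define $h^{(j)}$ from $h$ by setting $\kappa_j$ to zero, and by setting $\chi_l$ and $g(x_l-u_l)$ to zero for all $l>j$. The formulas for $h_0$ and $h_1$ give two facts.

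- **(T1)** The function $h^{(j)}$ is determined by $u_1,\dots,u_j$, by $b_0,\dots,b_j$, and by $\theta_0,\dots,\theta_{j-1}$.
- **(T2)** If a query neither opens lock $j$ nor touches a stage $l>j$, then $h$ and $h^{(j)}$ have the same value and gradient there. This holds for $h_0$ and $h_1$ separately.

## Appendix C: Formal Non-Convex Lower Bound

Let $c_0=a^2/(16C_F^2)$ and $n=\lfloor c_0L\Delta/\epsilon^2\rfloor$. We append to each protocol a top query whose $x$-component is that of its output, and count this among the $Q$ operations.

**Theorem C.1.** *Suppose that Assumption A.1 holds, $1\le n\le\min\{m/4,Q\}$, and $d^{\rm FO}\ge25n\log Q$. For every protocol of Section 3, there is an instance with a linear bottom segment, satisfying Assumptions 1–2 with $L_s=0$, on which the following holds with probability at least $3/4$. Either the output $\hat w$ has $\|\nabla f(\hat w)\|\ge2\epsilon$, or the protocol exceeds one of the budgets*
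$$\frac{nt}{12}\ \text{passes},\qquad\frac{nm}{600}\ \text{uplink bits},\qquad\frac{nkm}{6}\ \text{downlink bits}.\tag{5}$$
*This remains true if top queries return the values and gradients of $h_0$ and $h_1$ separately.*

*Proof.* **Scaling.** Put $\varrho=4C_F\epsilon/(aL)$ and
$$f(w)=\frac{L\varrho^2}{C_F}F(w/\varrho).$$
This keeps the bottom segment, rescales the top, and preserves the $B$-bit property of queries. By Lemma B.2, a regular instance is $L$-smooth and has gap at most $L\varrho^2n\le\Delta$. Its gradient norm is at least $2\epsilon$ at every point that, after unscaling, does not touch stage $n$.

We now work with $F$. Let $\mathcal S$ be the event that the protocol respects (5) and its output touches stage $n$. We bound $\Pr(\mathcal S)$ over the random instance and the tape.

**Stages are reached in order.** Let $\mathcal P_j$ be the run of the protocol with $h$ replaced by $h^{(j)}$. By (T1), it is independent of $u_l$ for $l>j$. By (1), each of its queries touches a given $l>j$ with probability at most $(e/4)^{D/2}\le e^{-D/6}$. Let $\mathcal E$ be the event that no query of any $\mathcal P_j$ touches any $l>j$. Then
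$$\Pr(\mathcal E^c)\le n^2Qe^{-D/6}\le1/160.$$

In the true run, let $\tau_j$ be the first operation whose top query opens lock $j$ or touches some $l>j$. On $\mathcal S$, all of $\tau_0,\dots,\tau_{n-1}$ exist. By (T2), the true run agrees with $\mathcal P_j$ up to and including the query made at $\tau_j$.

On $\mathcal S\cap\mathcal E$, that query touches no $l>j$, so it opens lock $j$. For $j\ge1$ it touches $j$, which gives $\tau_{j-1}\le\tau_j$. The query at $\tau_{j-1}$ does not touch $j$, so the inequality is strict.

Define *window $j$* as operations $\tau_{j-1},\dots,\tau_j$, with $\tau_{-1}=1$. Call it *cheap* if it contains at most $t$ passes, at most $m/100$ uplink bits and at most $km$ downlink bits. Each pass lies in at most two windows, and each exchange in at most one. Under (5), each of the three limits is therefore exceeded by fewer than $n/6$ windows. On $\mathcal S\cap\mathcal E$, more than $n/2$ windows are cheap.

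**A cheap window wins the adjoint game.** Fix $j$. Condition on the tape, on all $u_l$, and on $b_0,\dots,b_{j-1}$. Put $H=\operatorname{span}(b_0,\dots,b_{j-1})$ and $b=b_j$. We describe a strategy for the game of Section A.3.

The server knows $A$, so by (T1) it can simulate $\mathcal P_{j-1}$ without $b_j$. It does so until the first query that opens lock $j-1$. As advice it sends the client's state and operation count from just before that operation, which takes at most $2km$ bits. If $j=0$, or if there is no such query, it sends the initial state and count.

The players then continue the protocol against $h^{(j)}$. The client can evaluate $h^{(j)}$, because it knows $b_j$ and obtains $\theta_0,\dots,\theta_{j-1}$ from $P_HA$. Each pass costs one probe. The client stops before exceeding $t$ passes or $m/100$ uplink bits, and the server cuts its replies after $km$ further bits. The client lists the $y$-components of all its top queries.

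On $\mathcal S\cap\mathcal E$, the advice describes the true run just before $\tau_{j-1}$. If window $j$ is cheap, the players reproduce it, and the list contains a point within $a$ of $\theta_j$. Proposition A.3 gives
$$\Pr(\mathcal S\cap\mathcal E\cap\{\text{window }j\text{ is cheap}\})\le1/10.$$

**Conclusion.** Summing over $j$ gives $(n/2)\Pr(\mathcal S\cap\mathcal E)\le n/10$. Hence $\Pr(\mathcal S)\le1/5+1/160$. Regular instances have probability at least $9/10$, so on one of them $\mathcal S$ has probability at most $1/4$ over the tape. $\square$

For the stochastic version, the bottom segment depends on a sample $\xi$, and $f$ is the expected loss. A *step* draws a fresh sample and makes at most $q+1$ passes on it. The client's state includes its step counter.

**Corollary C.2 (Stochastic Rate).** *Assume the hypotheses of Theorem C.1 and $\epsilon^2\le c_0\sigma^2$. Suppose a protocol respects the two communication budgets in (5) and makes at most*
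$$I=\frac{c_0\,n\,t\,\sigma^2}{240\,(q+1)\,\epsilon^2}$$
*steps. Then there is an instance satisfying Assumption 1, with linear sample bottom segments and unbiased sample gradients of variance at most $\sigma^2$, on which $\|\nabla f(\hat w)\|\ge2\epsilon$ with probability at least $7/10$.*

*Proof.* Let $p=\epsilon^2/(c_0\sigma^2)$ and $\xi\sim\operatorname{Bernoulli}(p)$. Use the bottom segment $(v,\xi Av)$ and the top $h_0+h_1/p$, scaled as before. Since $h_1$ vanishes at $z=0$, the unscaled sample loss is $F_0+(\xi/p)F_1$. Its mean is $F$. After scaling, its gradient variance is at most $(4C_F\epsilon/a)^2/p=\sigma^2$.

Place the samples on the random tape. A pass with $\xi=0$ is then a top call at $(v,0,x)$, and a pass with $\xi=1$ is an ordinary pass. Both can be answered from $h_0$ and $h_1$ separately. The expected number of ordinary passes is at most $p(q+1)I=nt/240$. It exceeds $nt/12$ with probability at most $1/20$. Theorem C.1 now gives failure probability at least $3/4-1/20$. $\square$

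## Appendix D: Proof of Proposition 5.1

**A common descent method.** At $w$, obtain $\hat g$ with $\|\hat g-\nabla f(w)\|\le\epsilon/4$. If $\|\hat g\|\le3\epsilon/4$, output $w$. Otherwise set $\eta=\epsilon/(4L)$ and move by any vector within $\eta/8$ of $-\eta\hat g/\|\hat g\|$. By smoothness, $f$ decreases by at least
$$\tfrac78\eta\|\hat g\|-\tfrac9{32}\eta\epsilon-\tfrac L2\left(\tfrac98\eta\right)^2\ge\frac{\epsilon^2}{20L}.$$
There are thus at most $20S$ moves, of total length at most $6\Delta/\epsilon$. One pass at $w$ supplies $\nabla_xf(w)$ and $\delta(w)$, so only $\nabla_vf(w)$ remains to be estimated.

**Protocols (a) and (b).** For a reference point $\bar v$ and a radius $\mu>0$, form the columns
$$J_i=\frac{f_{\rm ZO}(\bar v+\mu\mathbf e_i)-f_{\rm ZO}(\bar v)}{\mu},\qquad i=1,\dots,d.$$
By Assumption 2,
$$\|J^\top\delta(w)-\nabla_vf(w)\|\le L_s\big(\|v-\bar v\|+\mu\sqrt d/2\big).$$
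Choose $\mu$ with $L_s\mu\sqrt d\le\epsilon/8$.

Protocol (a) takes $\bar v=v$ at every move and discards each column after computing $\langle J_i,\delta\rangle$. Protocol (b) stores $J$ and recomputes it when $L_s\|v-\bar v\|>\epsilon/8$. By the bound on path length, it computes $J$ at most $1+48L_s\Delta/\epsilon^2$ times. In both protocols the error is at most $3\epsilon/16$, which leaves $\epsilon/16$ for rounding.

**Protocols (c) and (d).** For a linear bottom segment, the server knows the constant Jacobian $J$. In (c), the client uploads $\delta$ and receives $J^\top\delta$. In (d), it requests the columns of $J$ one at a time and keeps only their inner products with $\delta$.

**Precision on the hard instances.** In the units of $F$, the target accuracy is an absolute constant and the iterates have norm $O(n)$. On regular instances, $\|J\|\le4$ and $\|\delta\|=O(n+\sqrt m)$, and we may take $\mu=1$. Every stored or transmitted number is therefore bounded by a polynomial in $m$ and $d^{\rm FO}$. Rounding to an inverse-polynomial grid meets both the gradient tolerance and the move tolerance. Hence $O(\log(md^{\rm FO}))$ bits per number suffice, and the same bound holds for $B$. $\square$
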